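\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\X}{\bm{X}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\tS}{\tau^{S}_{p,q}}
\newcommand{\tall}{\tau^{*}_{p,q}}
\newcommand{\tsym}{\tau^{\mathrm{sym}}_{p,q}}

\title{Sharp Lower Bounds for Directional Tail Ratios and the Asymmetry of the Lightest-Tailed Multivariate Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how light the tails of a multivariate law can appear when an interquantile tail ratio is computed in every direction. Every law on $\R^p$ that vanishes on hyperplanes is shown to have a projection whose tail ratio is at least that of the uniform law on a sphere, up to an error $O(p^{-4/3}\log p)$. No moment, symmetry or convexity condition is imposed. The largest tail ratio can therefore fall below its Gaussian benchmark only by order $1/p$, and we obtain the exact constant. For all but countably many tail levels we go further. Among centrally symmetric laws the sphere is optimal up to an error smaller than every power of $1/p$, whereas an explicit skewed law beats it by a fixed power. In high dimensions, the lightest-tailed laws are thus necessarily asymmetric.
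\end{abstract}

\section{Introduction}

Maximizing a univariate tail index over projections goes back to \citet{malkovich1973}, with limit theory due to \citet{baringhaus1991}. When the index is kurtosis, the maximum has an exact floor. For a whitened vector $\X$ in $\R^p$, the average of $E(\bu^\top\X)^4$ over unit vectors $\bu$ is $3E\|\X\|^4/\{p(p+2)\}$. By Jensen's inequality, some direction has kurtosis at least $3p/(p+2)$, and the uniform law on a sphere attains this value. \citet{banerjee2026} replace kurtosis by an interquantile ratio $\tau_q(\bu)$, compare it with its Gaussian value $\tau_q^N$, and pair it with a separate measure of directional skewness. Their theory allows departures from $\tau_q^N$ of either sign, while their implementation records only positive ones. This suggests a question that does not seem to have been asked: how far below $\tau_q^N$ can the tail ratio be in all directions at once? The averaging argument no longer applies, since the ratio is nonlinear in the law and its denominator cannot be made constant by whitening.

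The closest earlier work is that of \citet{klartag2010,klartag2017}. The first paper shows that an arbitrary high-dimensional density, after a linear standardization, has nearly radial marginals. The second finds a direction whose tails are at least Gaussian up to unspecified universal constants, over an optimal range of levels. Combining that standardization with the concentration of typical projections \citep{sudakov1978,diaconis1984} leads to $\sup_{\bu}\tau_q(\bu)\geqslant\tau_q^N-o(1)$. Gaussian approximation of typical projections at the scale $1/p$ is known under structural hypotheses: independent coordinates \citep{klartag2012}, a second-order correlation condition (with a logarithmic factor; \citealp{bobkov2020}), or log-concavity \citep{klartag2026}. For a general law, projected distribution functions can fluctuate over directions by order $p^{-1/2}$, as they do for a law concentrated near the $2p$ signed coordinate vectors.

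Our aim is to find the floor without such hypotheses. Let $\tall$ be the infimum of $\sup_{\bu}\tau_q(\bu)$ over all laws that vanish on hyperplanes, let $\tsym$ be the infimum over the centrally symmetric ones, and let $\tS$ be the tail ratio of the sphere. We prove three statements. First, with $z_1=\Phi^{-1}(0.75)$ and $z_2=\Phi^{-1}(1-q)$,
\begin{equation}\label{eq:main}
\tall=\tau_q^N\left(1-\frac{z_2^2-z_1^2}{4p}\right)+O\!\left(\frac{\log p}{p^{4/3}}\right)
\end{equation}
for every fixed $q\in(0,1/4)$. Second, for $q$ outside an explicit countable set, $\tS-\tsym$ decays faster than every power of $1/p$. Third, for the same $q$, the difference $\tS-\tall$ is at least a fixed power of $1/p$. Hence $\tall<\tsym$ for large $p$, a loss of symmetry that does not occur for kurtosis.

The main observation is that an upper bound on $\tau_q(\bu)$ limits its own fluctuations. The linear part of the ratio has nonnegative mean over directions, so an upper bound makes it small in $L^1$. Finitely many of its harmonic components then control the linearization error, and the estimate closes. The tools are classical: the standardization of \citet{tyler1987}, used for projections by \citet{klartag2010}; Gegenbauer moments, as in the theory of spherical designs \citep{delsarte1977}; hypercontractivity; and quantile linearization in the manner of \citet{bahadur1966}.

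Section~\ref{sec:framework} defines the extremal problem and the harmonic decomposition. Section~\ref{sec:theory} proves the lower bounds and constructs the skewed competitor. Section~\ref{sec:application} treats the level $q=0.025$ used by Banerjee and Deb, and Section~\ref{sec:conclusions} lists what remains open.

\section{Mathematical framework}\label{sec:framework}

Throughout, $q\in(0,1/4)$ and an even integer $K\geqslant4$ are fixed. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $q$ and $K$. The dimension $p$ is assumed to exceed a threshold depending only on $q$ and $K$. None of these quantities depends on the law under study.

\subsection{Extremal tail-ratio functionals}

Let $\mathcal P_p$ be the class of laws on $\R^p$ that give mass zero to every affine hyperplane. For $\X\sim P\in\mathcal P_p$ and $\bu\in\Sp$, the distribution function $F_{\bu}$ of $\bu^\top\X$ is continuous. With $Q_a(\bu)=\inf\{t:F_{\bu}(t)\geqslant a\}$, define
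\[
\tau_q(\bu)=\frac{Q_{1-q}(\bu)-Q_q(\bu)}{Q_{0.75}(\bu)-Q_{0.25}(\bu)},
\qquad M_q(P)=\sup_{\bu\in\Sp}\tau_q(\bu).
\]
The functional $M_q$ is invariant under invertible affine maps. Its infimum over $\mathcal P_p$ is $\tall$, and its infimum over the centrally symmetric members is $\tsym$. The Gaussian value is $\tau_q^N=z_2/z_1$.

Let $\bm U$ follow the uniform law $\zeta_p$ on $\Sp$. The variable $\sqrt p\,U_1$ has distribution function $\Psi$ and density $\psi(y)\propto(1-y^2/p)_+^{(p-3)/2}$. Put $s_1=\Psi^{-1}(0.75)$ and $s_2=\Psi^{-1}(1-q)$. Then $\tS=s_2/s_1$, and $\tall\leqslant\tsym\leqslant\tS$.

Let $H_k$ be the monic Hermite polynomials for the standard normal density $\phi$. By Stirling's formula, $\psi=\phi\{1-H_4/(4p)+O(p^{-2})\}$ on compact sets. Hence $s_i=z_i-H_3(z_i)/(4p)+O(p^{-2})$, and
\begin{equation}\label{eq:sphere}
\tS=\tau_q^N\left(1-\frac{z_2^2-z_1^2}{4p}\right)+O(p^{-2}).
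\end{equation}

We call $q$ \emph{nonresonant up to order $K$} if
\begin{equation}\label{eq:nonres}
\frac{H_{k-1}(z_1)}{z_1}\neq\frac{H_{k-1}(z_2)}{z_2},\qquad k=4,6,\ldots,K.
\end{equation}
Since $H_3(z)/z=z^2-3$, every $q$ is nonresonant up to order $4$. Each further $k$ excludes finitely many levels, so all but countably many $q$ are nonresonant to all orders.

\subsection{Standardization}

Write $\X=\sqrt p\,R\,\Th$, where $R>0$ and $\Th\in\Sp$. Integration over $\X$ is denoted by $P[\cdot]$, while $\E$ and $\|\cdot\|_r$ refer to integration over directions with respect to $\zeta_p$. We call $P$ \emph{standardized} if
\[
P[\Th]=\bm 0,\qquad P[\Th\Th^\top]=\mathbf I_p/p .
\]
These are the equations of \citet{tyler1987} and \citet{hettmansperger2002}. They leave the scale of $\X$ free.

We use the following known fact \citep{tyler1987,duembgen2015}. If the law of $\X$ vanishes on proper linear subspaces, there is a unique positive definite $\Sigma$ with determinant one such that $\Sigma^{-1/2}\X/\|\Sigma^{-1/2}\X\|$ has second-moment matrix $\mathbf I_p/p$. Moreover, $\Sigma$ is a weakly continuous function of the law.

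\begin{lemma}[Existence of a standardized version]\label{lem:position}
Every $P\in\mathcal P_p$ has a standardized image under an invertible affine map. If $P$ is centrally symmetric, this image can be taken symmetric about the origin.
\end{lemma}

\begin{proof}
Let $\Sigma_{\bb}$ be the matrix above for $\X-\bb$, and let $\Th_{\bb}$ be the direction of $\Sigma_{\bb}^{-1/2}(\X-\bb)$. The field $\bm f(\bb)=\Sigma_{\bb}^{1/2}P[\Th_{\bb}]$ is continuous. For $\bb\ne\bm0$, put $Y=\bb^\top\Sigma_{\bb}^{1/2}\Th_{\bb}/\|\Sigma_{\bb}^{1/2}\bb\|$. Then $|Y|\leqslant1$, $P[Y^2]=1/p$, and $Y$ has the sign of $\bb^\top(\X-\bb)$. Therefore
\[
P[Y]=2P[Y_+]-P[|Y|]\leqslant2P\{\|\X\|>\|\bb\|\}-1/p .
\]
Thus $\bb^\top\bm f(\bb)<0$ on a large sphere, and Brouwer's theorem gives a zero of $\bm f$. In the symmetric case the center of symmetry is a zero.
\end{proof}

\subsection{Harmonic decomposition of projected distributions}

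The facts on spherical harmonics used here are in \citet[Chapter~2]{atkinson2012}. Let $d_k\sim p^k/k!$ be the dimension of the space of harmonics of degree $k$. Its reproducing kernel is $d_kG_k(\bu^\top\bm v)$, where
\begin{equation}\label{eq:laplace}
G_k(\rho)=E\bigl(\rho+i\chi\sqrt{1-\rho^2}\bigr)^k
\end{equation}
and $\chi$ is a coordinate of a uniform point on $\mathbb S^{p-2}$. A harmonic $f$ of degree $k$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_\infty\leqslant d_k^{1/2}\|f\|_2,\qquad \|f\|_r\leqslant(r-1)^{k/2}\|f\|_2\quad(2\leqslant r<\infty);
\end{equation}
see \citet{beckner1992} for the second inequality.

The polynomials $h_k(y)=d_k^{1/2}G_k(y/\sqrt p)$ are orthonormal for $\psi$. Put $B_k(x)=\int_{-\infty}^xh_k\psi$, so that $B_0=\Psi$. For $k\geqslant1$, the function $B_k$ is odd if $k$ is even and even if $k$ is odd. As $p\to\infty$ it converges to $-H_{k-1}\phi/\sqrt{k!}$, locally uniformly with all derivatives.

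Set $J=\{t:z_1/2\leqslant|t|\leqslant2z_2\}$ and $v(r)=\min\{1,(r-1)^2\}$. The density $\psi$ and its first three derivatives are bounded by $Ce^{-y^2/8}$. Hence, for $j\leqslant2$ and $k\leqslant K$, the functions $x^jB_k^{(j)}(x)$ are bounded and Lipschitz uniformly in $p$. Since $\partial_t^jB_k(t/r)=t^{-j}x^jB_k^{(j)}(x)$ at $x=t/r$, we obtain
\begin{equation}\label{eq:smooth}
\bigl|\partial_t^j\{B_k(t/r)-B_k(t)\}\bigr|\leqslant Cv(r)^{1/2},
\qquad t\in J,\ r>0,\ 0\leqslant j\leqslant2,\ 0\leqslant k\leqslant K.
\end{equation}
In particular, $\Psi(t/r)$ is Lipschitz in $t$ on each half of $J$, uniformly in $r$.

For a bounded function $g$ of $R$, define the degree-$k$ harmonics
\[
\Pi_k[g](\bu)=P\bigl[g(R)\,h_k(\sqrt p\,\bu^\top\Th)\bigr],\qquad \xi_k=\Pi_k[1].
\]
The coefficients of $\mathbf 1\{y\leqslant x\}$ in the basis $(h_k)$ are $B_k(x)$. Integrating over $\X$ gives the orthogonal expansion
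\begin{equation}\label{eq:expansion}
F_{\bu}(t)=\bar F(t)+\sum_{k\geqslant1}\Pi_k[B_k(t/R)](\bu),\qquad \bar F(t)=P[\Psi(t/R)],
\end{equation}
in $L^2(\zeta_p)$. Finally, let $(R',\Th')$ be an independent copy of $(R,\Th)$, put $\rho=\Th^\top\Th'$, and define $\omega>0$ by
\[
\omega^2=P^{\otimes2}[\rho^K]+p^{-K/2}.
\]

\begin{lemma}[Bounds for harmonic components]\label{lem:harmonic}
Suppose $P$ is standardized. Then $p^{-K/4}\leqslant\omega\leqslant Cp^{-1/2}$, and the following hold.
\begin{enumerate}
\item[(a)] $\|\Pi_k[g]\|_2^2\leqslant3P[g^2]/p$ for all $k\geqslant1$. Consequently $\operatorname{Var}F_{\bm U}(t)\leqslant3/(4p)$ for all $t$.
\item[(b)] $\|\Pi_K[g]\|_2^2\leqslant C\omega P[g^2]$, and $\sum_{k\geqslant K}\|\Pi_k[g_k]\|_2^2\leqslant C\omega^2\sup_r\sum_{k}g_k(r)^2$.
\item[(c)] $\xi_1=\xi_2=0$ and $\omega\leqslant C(\|\xi_K\|_2+p^{-K/4})$. If $K=4$, then $\|\xi_3\|_2^2\leqslant Cp^{-1/2}\omega$.
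\end{enumerate}
\end{lemma}

\begin{proof}
The conditional mean of $\rho^2$ given $\X$ is $1/p$, which gives the bounds on $\omega$. By the reproducing property,
\begin{equation}\label{eq:kernel}
\|\Pi_k[g]\|_2^2=P^{\otimes2}[g(R)g(R')G_k(\rho)].
\end{equation}
The base in \eqref{eq:laplace} has squared modulus at most $\min(1,\rho^2+\chi^2)$. Hence
\begin{equation}\label{eq:Gbound}
|G_k(\rho)|\leqslant E(\rho^2+\chi^2)^{j/2}\leqslant C(|\rho|^j+p^{-j/2}),\qquad j\leqslant\min(k,K).
\end{equation}

For $k=1$, \eqref{eq:kernel} equals $\|P[g\Th]\|^2\leqslant P[g^2]/p$. For $k\geqslant2$, use $|G_k(\rho)|\leqslant\rho^2+1/(p-1)$ and $2|g(R)g(R')|\leqslant g(R)^2+g(R')^2$. The variance bound follows because $\sum_{k\geqslant1}B_k^2=\Psi(1-\Psi)\leqslant1/4$. This proves (a).

For (b), insert \eqref{eq:Gbound} with $j=K$ into \eqref{eq:kernel}. The first claim follows from the Cauchy--Schwarz inequality under $P^{\otimes2}$, since $(\rho^K+p^{-K/2})^2\leqslant2(\rho^K+p^{-K/2})$. The second follows from the Cauchy--Schwarz inequality in $k$.

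For (c), $h_1$ and $h_2$ are multiples of $y$ and $y^2-1$, so $\xi_1=\xi_2=0$. Expanding \eqref{eq:laplace} and using Young's inequality gives $G_K(\rho)\geqslant\rho^K/2-Cp^{-K/2}$. Thus $\|\xi_K\|_2^2\geqslant\omega^2/2-Cp^{-K/2}$. If $K=4$, both $P^{\otimes2}[|\rho|^3]$ and $p^{-3/2}$ are at most $p^{-1/2}\omega$, and \eqref{eq:Gbound} with $j=3$ gives the last claim.
\end{proof}

\section{Theoretical results}\label{sec:theory}

A lower bound needs proof only for laws whose maximal tail ratio is not much larger than $\tS$. The following condition, in force in Sections~\ref{subsec:radial} and~\ref{subsec:linear}, lets us treat the general and symmetric problems together.

\begin{assumption}[Light maximal tail ratio]\label{ass:light}
The law $P\in\mathcal P_p$ is standardized, and $\kappa=M_q(P)/\tS-1$ satisfies $\kappa\leqslant p^{-1/2}$. Either $K=4$, or $P$ is symmetric about the origin and $q$ is nonresonant up to order $K$.
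\end{assumption}

\subsection{Radial concentration under a light tail ratio}\label{subsec:radial}

Multiplying a symmetric variable $Y$ by an independent scale increases its quantile ratios when $\log|Y|$ has a log-concave density \citep{lewis1981}. We need a quantitative version for $\psi$. Define
\[
\ell(r)=\frac{\Psi(s_1/r)-\Psi(s_1)}{s_1\psi(s_1)}-\frac{\Psi(s_2/r)-\Psi(s_2)}{s_2\psi(s_2)},
\qquad V=P[v(R)],\qquad D=\bar F-\Psi .
\]

\begin{lemma}[Cost of radial spread]\label{lem:ell}
For all $r>0$, $\ell(r)\geqslant c\,v(r)$.
\end{lemma}

\begin{proof}
As a function of $x=1/r$, $\ell$ has derivative $\psi(s_1x)/\psi(s_1)-\psi(s_2x)/\psi(s_2)$, where
\[
\frac{\psi(sx)}{\psi(s)}=\left\{1+(1-x^2)\frac{s^2}{p-s^2}\right\}_+^{(p-3)/2}.
\]
Since $s_1<s_2$, the function is nonincreasing for $x<1$ and nondecreasing for $x>1$. At $x=1$ it vanishes with its first derivative, and its second derivative tends to $z_2^2-z_1^2>0$. Its third derivative is bounded near $1$, uniformly in $p$. This proves the claim in a fixed neighborhood of $1$, and monotonicity extends it to all $r$.
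\end{proof}

\begin{lemma}[Preliminary radial concentration]\label{lem:radial}
Under Assumption~\ref{ass:light}, $\X$ can be rescaled so that $V\leqslant Cp^{-1/2}$ and $|D|+|D'|\leqslant CV$ on $J$.
\end{lemma}

\begin{proof}
Put $\eta=2p^{-1/2}$ and $t_2=(1+\kappa)s_2=M_q(P)s_1$. Scale $\X$ so that $\bar F(s_1)=0.75+\eta$. By Lemma~\ref{lem:harmonic}(a) and Chebyshev's inequality, some $\bu$ satisfies $|F_{\bu}-\bar F|<\eta$ at all four points $\pm s_1,\pm t_2$. Since $\bar F$ is symmetric, the interquartile range in this direction is less than $2s_1$. If $\bar F(t_2)\leqslant1-q-\eta$, then $Q_{1-q}(\bu)-Q_q(\bu)>2t_2$, giving the contradiction $\tau_q(\bu)>M_q(P)$.

Hence $\bar F(t_2)>1-q-\eta$. As $\bar F$ is monotone, and Lipschitz on $J$, it follows that $\bar F(s_2)\geqslant1-q-C\eta$. By Lemma~\ref{lem:ell},
\[
cV\leqslant P[\ell(R)]=\frac{D(s_1)}{s_1\psi(s_1)}-\frac{D(s_2)}{s_2\psi(s_2)}\leqslant C\eta .
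\]
In particular $P\{|R-1|\leqslant1/2\}\geqslant1/2$, so $\bar F'\geqslant c$ on $(0,s_1]$. A further rescaling by a factor $1+O(\eta)$ therefore gives $D(s_1)=0$ and preserves $V\leqslant C\eta$.

Let $\lambda(r)=(1/r-1)\mathbf 1\{|r-1|\leqslant1/2\}$. Taylor's formula gives
\[
\Psi(t/r)-\Psi(t)=t\psi(t)\lambda(r)+O(v(r)),\qquad t\in J,
\]
and the same holds after one differentiation in $t$. Integrating at $t=s_1$ shows that $P[\lambda(R)]=O(V)$. Integrating at a general $t$ completes the proof.
\end{proof}

From now on, a law satisfying Assumption~\ref{ass:light} is given this scale.

\subsection{Linearization of the directional tail ratio}\label{subsec:linear}

With $\Delta_{\bu}=F_{\bu}-\Psi$, the first-order approximation to $\tau_q(\bu)/\tS-1$ is
\[
L(\bu)=\frac{\Delta_{\bu}(s_1)-\Delta_{\bu}(-s_1)}{2s_1\psi(s_1)}-\frac{\Delta_{\bu}(s_2)-\Delta_{\bu}(-s_2)}{2s_2\psi(s_2)}.
\]
Let $L_k$ be its harmonic component of degree $k$. By \eqref{eq:expansion}, $L_0=\E L=P[\ell(R)]$, and $L_k=0$ for odd $k$. For even $k\geqslant2$,
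\begin{equation}\label{eq:multiplier}
L_k=\Pi_k[m_k(R)],\qquad m_k(r)=\frac{B_k(s_1/r)}{s_1\psi(s_1)}-\frac{B_k(s_2/r)}{s_2\psi(s_2)}.
\end{equation}
We measure the departure from the sphere by
\[
\sigma=\omega+\|L\|_2 .
\]

\begin{lemma}[Control of even harmonics by the linear part]\label{lem:L}
Under Assumption~\ref{ass:light}, $cV\leqslant\E L\leqslant\sigma$ and $p^{-K/4}\leqslant\sigma\leqslant Cp^{-1/2}$. Moreover,
\begin{align}
\|\xi_k\|_2&\leqslant C\bigl(\|L_k\|_2+\sqrt{V/p}\bigr),\qquad k=4,6,\ldots,K,\label{eq:xi}\\
\omega&\leqslant C\bigl(\|L_K\|_2+\sqrt{V\omega}+p^{-K/4}\bigr).\label{eq:omega}
\end{align}
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:ell} and~\ref{lem:radial} give $cV\leqslant\E L\leqslant Cp^{-1/2}$, and Lemma~\ref{lem:harmonic}(a) gives $\operatorname{Var}L\leqslant C/p$. This proves the first assertions. For $k=4,6,\ldots,K$,
\[
\sqrt{k!}\,m_k(1)\longrightarrow\frac{H_{k-1}(z_2)}{z_2}-\frac{H_{k-1}(z_1)}{z_1}\ne0,
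\]
so $|m_k(1)|\geqslant c$. Now $m_k(1)\xi_k=L_k-\Pi_k[g]$ with $g(r)=m_k(r)-m_k(1)$, and $P[g^2]\leqslant CV$ by \eqref{eq:smooth}. Lemma~\ref{lem:harmonic}(a) yields \eqref{eq:xi}. For $k=K$, parts (b) and (c) of that lemma yield \eqref{eq:omega}.
\end{proof}

The next lemma shows that the linearization error is of smaller order than $\sigma$, although the projections need not have densities. Put
\[
\delta=\max(\sigma,1/p)^{2/3},\qquad \alpha=\delta^{1/2}\log p .
\]
By Lemma~\ref{lem:L}, $p^{-2/3}\leqslant\delta\leqslant Cp^{-1/3}$, so $\alpha\to0$ uniformly in $P$.

\begin{lemma}[Linearization error]\label{lem:linear}
Under Assumption~\ref{ass:light}, there are a set $\mathcal E\subset\Sp$ and a function $Z\geqslant0$ such that $\zeta_p(\mathcal E^c)\leqslant C\delta$, $\E Z\leqslant C\alpha\sigma$, and
\[
\bigl|\tau_q(\bu)/\tS-1-L(\bu)\bigr|\leqslant Z(\bu),\qquad \bu\in\mathcal E .
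\]
\end{lemma}

\begin{proof}
Write $\Delta_{\bu}=D+S_{\bu}+W_{\bu}$, where $S_{\bu}$ is the sum of the terms $1\leqslant k<K$ in \eqref{eq:expansion}. Below, $s$ ranges over the four points $\pm s_1,\pm s_2$.

\emph{Low degrees.} Let $\nu=\sum_{1\leqslant k<K}\|\xi_k\|_2+\sqrt{V/p}$. We claim that
\begin{equation}\label{eq:nu}
\nu^2\leqslant Cp^{-1/2}\sigma .
\end{equation}
For $K=4$ this follows from Lemma~\ref{lem:harmonic}(c) and $V\leqslant C\sigma$. In the symmetric case the odd $\xi_k$ vanish, and \eqref{eq:xi} gives $\nu^2\leqslant C(\sigma^2+\sigma/p)$, which suffices.

Write $\Pi_k[B_k(t/R)]=B_k(t)\xi_k+\Pi_k[B_k(t/R)-B_k(t)]$. By \eqref{eq:smooth}, Lemma~\ref{lem:harmonic}(a) and \eqref{eq:hyper}, we have $\|\partial_t^jS(t)\|_8\leqslant C\nu$ for $t\in J$ and $j\leqslant2$. The function
\[
N(\bu)=\sup_J\bigl(|S_{\bu}|+|S_{\bu}'|\bigr)\leqslant C\int_J\bigl(|S_{\bu}|+|S_{\bu}'|+|S_{\bu}''|\bigr)\,dt
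\]
therefore satisfies $\|N\|_8\leqslant C\nu$.

\emph{High degrees.} Parseval's identity gives $\sum_{k\geqslant0}\{B_k(x)-B_k(x')\}^2=|\Psi(x)-\Psi(x')|$. By Lemma~\ref{lem:harmonic}(b), for $t,t'$ in the same half of $J$,
\begin{equation}\label{eq:W}
\|W(t)\|_2\leqslant C\omega,\qquad \|W(t)-W(t')\|_2^2\leqslant C\omega^2|t-t'|.
\end{equation}
We bound $\Omega=\max_s\sup_{|t-s|\leqslant\delta}|W(t)-W(s)|$ by the Rademacher--Menshov argument. For $0\leqslant j\leqslant\lceil K\log_2p\rceil$, divide $[s-\delta,s+\delta]$ into $2^j$ equal intervals. At each level the squared increments of $W$ have expected sum at most $C\omega^2\delta$, so the largest increment has $L^2$ norm at most $C\omega\delta^{1/2}$. Every point of the finest grid is reached from $s-\delta$ using at most one increment per level. The oscillation of $W$ on that grid thus has $L^2$ norm at most $C\alpha\omega$.

Moreover, $W=F_{\bu}-(\bar F+S)$ is a nondecreasing function minus a $(C+N)$-Lipschitz one. Passing from the grid to the whole interval therefore adds at most $C(1+N)p^{-K}$ to the oscillation. Since $p^{-K}\leqslant\alpha\omega$, we obtain
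\begin{equation}\label{eq:Omega}
\|\Omega\|_2\leqslant C\alpha\sigma .
\end{equation}

\emph{Localization of the quantiles.} Let $c_0>0$ be a lower bound for $\psi$ on $J$, uniform in $p$. Let $\mathcal E$ be the set where $|\Delta_{\bu}(s\pm\delta)|<c_0\delta$ for all four $s$. On $J$ we have $|D|\leqslant C\sigma<c_0\delta/3$. By Markov's inequality,
\[
\zeta_p(\mathcal E^c)\leqslant C(\nu/\delta)^8+C\sigma^2/\delta^2\leqslant C\delta .
\]
Here we used $\sigma^2\leqslant\delta^3$ and the bound $\nu/\delta\leqslant Cp^{-1/4}\max(\sigma,1/p)^{-1/6}\leqslant Cp^{-1/12}$ from \eqref{eq:nu}. On $\mathcal E$, $F_{\bu}(s-\delta)<\Psi(s)<F_{\bu}(s+\delta)$. Hence $y_s=Q_{\Psi(s)}(\bu)-s$ satisfies $|y_s|\leqslant\delta$, and continuity of $F_{\bu}$ gives
\begin{equation}\label{eq:root}
\Psi(s+y_s)-\Psi(s)+\Delta_{\bu}(s+y_s)=0 .
\end{equation}

\emph{Expansion.} Put $\Lambda=V+N+\Omega+\sum_s|W(s)|$. Equation \eqref{eq:root} first gives $|y_s|\leqslant C\Lambda$, and then
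\[
\psi(s)y_s+\Delta_{\bu}(s)=O\{y_s^2+(V+N)|y_s|+\Omega\}=O(\Lambda^2+\Omega).
\]
Since also $|y_s|\leqslant\delta\to0$, on $\mathcal E$ we have
\[
\frac{\tau_q(\bu)}{\tS}=\frac{1+(y_{s_2}-y_{-s_2})/(2s_2)}{1+(y_{s_1}-y_{-s_1})/(2s_1)}=1+L(\bu)+O(\Lambda^2+\Omega).
\]
By \eqref{eq:nu}--\eqref{eq:Omega}, $\E\Lambda^2\leqslant C(\sigma^2+\nu^2)\leqslant Cp^{-1/2}\sigma\leqslant C\alpha\sigma$. Take $Z=C(\Lambda^2+\Omega)$.
\end{proof}

\subsection{Sharp lower bounds for the maximal tail ratio}

So far we know only that $\sigma=O(p^{-1/2})$. The upper bound on the tail ratio now improves this estimate.

\begin{proposition}[A one-sided bound controls the fluctuations]\label{prop:close}
Under Assumption~\ref{ass:light},
\[
\sigma\leqslant C(\kappa_++p^{-K/4}),\qquad \kappa\geqslant-Cp^{-K/4-1/3}\log p .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:onesided}
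L\leqslant\kappa\mathbf 1_{\mathcal E}+Z+|L|\mathbf 1_{\mathcal E^c},
\end{equation}
and the last two terms have expectation at most $C\alpha\sigma+C\delta^{1/2}\|L\|_2\leqslant C\alpha\sigma$. Put $\beta=\|L\|_1$. Because $\E L\geqslant cV\geqslant0$,
\begin{equation}\label{eq:beta}
cV\leqslant\beta\leqslant2\E L_+\leqslant2\kappa_++C\alpha\sigma .
\end{equation}
For $0\leqslant k\leqslant K$, H\"older's inequality and \eqref{eq:hyper} give
\[
\|L_k\|_2^2=\E(LL_k)\leqslant\|L\|_1^{1/2}\|L\|_2^{1/2}\|L_k\|_4\leqslant C\sqrt{\beta\sigma}\,\|L_k\|_2,
\]
so $\|L_k\|_2\leqslant C\sqrt{\beta\sigma}$. Since $V\omega\leqslant C\beta\sigma$, inequality \eqref{eq:omega} now gives $\omega\leqslant C(\sqrt{\beta\sigma}+p^{-K/4})$. By \eqref{eq:W}, $\|L\|_2\leqslant\sum_{k<K}\|L_k\|_2+C\omega$. Hence $\sigma\leqslant C(\sqrt{\beta\sigma}+p^{-K/4})$, which implies $\sigma\leqslant C(\beta+p^{-K/4})$. Insert \eqref{eq:beta} and absorb the term $C\alpha\sigma$, using $\alpha\to0$. This proves the first claim.

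For the second, we may assume $\kappa<0$. Then $\sigma\leqslant Cp^{-K/4}\leqslant C/p$, so $\alpha\leqslant Cp^{-1/3}\log p$. Taking expectations in \eqref{eq:onesided}, with $\zeta_p(\mathcal E)\geqslant1/2$, gives $0\leqslant\kappa/2+C\alpha\sigma$.
\end{proof}

\begin{theorem}[Universal lower bound with the sharp constant]\label{thm:general}
For every $q\in(0,1/4)$ and all large $p$,
\[
\tS-Cp^{-4/3}\log p\leqslant\tall\leqslant\tS .
\]
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Let $P\in\mathcal P_p$ satisfy $M_q(P)\leqslant\tS$. After standardization by Lemma~\ref{lem:position}, Assumption~\ref{ass:light} holds with $K=4$. Apply Proposition~\ref{prop:close}, and then \eqref{eq:sphere}.
\end{proof}

\begin{theorem}[Optimality of the sphere to all orders under symmetry]\label{thm:symmetric}
If $q$ is nonresonant up to order $K$, then for all large $p$,
\[
\tS-Cp^{-K/4-1/3}\log p\leqslant\tsym\leqslant\tS .
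\]
Thus, for all but countably many $q$, $\tS-\tsym=O(p^{-n})$ for every fixed $n$.
\end{theorem}

\begin{proof}
Argue as in Theorem~\ref{thm:general}, using the symmetric cases of Lemma~\ref{lem:position} and Assumption~\ref{ass:light}.
\end{proof}

Proposition~\ref{prop:close} also describes the laws for which the one-sided diagnostic of \citet{banerjee2026} vanishes in every direction. After standardization, that single level controls the tail ratio of a typical projection from both sides, at any other fixed level.

\begin{corollary}[One tail level controls the others]\label{cor:levels}
Suppose $P\in\mathcal P_p$ is standardized and $M_q(P)\leqslant\tau_q^N$. For each $q'\in(0,1/4)$ there is a constant $C=C(q,q')$ such that
\[
\zeta_p\bigl\{\bu:|\tau_{q'}(\bu)-\tau_{q'}^N|>x/p\bigr\}\leqslant C(x^{-1}+p^{-2/3}),\qquad x>0 .
\]
\end{corollary}

\begin{proof}
Take $K=4$. By \eqref{eq:sphere}, $\kappa\leqslant C/p$, so $\sigma$, $V$ and $\omega$ are $O(1/p)$. Let $s_3=\Psi^{-1}(1-q')$, enlarge $J$ to contain neighborhoods of $\pm s_3$, and define $L'$ as $L$ with $s_3$ in place of $s_2$. The bounds on $D$, $N$ and $W$ hold on the enlarged set. The proof of Lemma~\ref{lem:linear} therefore applies to $\tau_{q'}$ and $L'$, with $\sigma$ unchanged. The odd components of $L'$ vanish and $\xi_2=0$, so $\|L'\|_2\leqslant C(V+\sqrt{V/p}+\omega)\leqslant C/p$. Markov's inequality and \eqref{eq:sphere} at level $q'$ finish the proof.
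\end{proof}

\subsection{Skewed laws with lighter tails than the sphere}

An odd harmonic perturbation of $\zeta_p$ does not change the tail ratio at first order. We now show that its second-order effect can be made negative in all directions. For odd $k\geqslant3$, define
\[
\Gamma_k(z)=\frac{(H_{k-1}^2\phi)'(z)}{2z\phi(z)}=H_{k-1}(z)\left\{\frac{H_{k-1}'(z)}{z}-\frac{H_{k-1}(z)}2\right\}.
\]

\begin{lemma}[Existence of a favorable odd degree]\label{lem:degree}
For every $q\in(0,1/4)$, there is an odd $k\geqslant3$ with $\Gamma_k(z_2)<\Gamma_k(z_1)$.
\end{lemma}

\begin{proof}
Put $\lambda=(k-1/2)^{1/2}$ and $f(z)=e^{-z^2/4}H_{k-1}(z)/H_{k-1}(0)$. Then $f''+\lambda^2f=z^2f/4$, with $f(0)=1$ and $f'(0)=0$. Variation of constants gives $f=\cos\lambda z+O(1/\lambda)$ and $f'=-\lambda\sin\lambda z+O(1)$ on $[0,z_2]$. Since $\Gamma_k=H_{k-1}(0)^2e^{z^2/2}ff'/z$,
\[
\Gamma_k(z_2)-\Gamma_k(z_1)=-\tfrac12\lambda H_{k-1}(0)^2\{g(\lambda)+O(1/\lambda)\},
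\]
where
\[
g(\lambda)=\frac{e^{z_2^2/2}}{z_2}\sin2\lambda z_2-\frac{e^{z_1^2/2}}{z_1}\sin2\lambda z_1 .
\]
As a function of a real variable, $g$ is bounded and Lipschitz, with long-run mean zero and positive mean square. Hence $\limsup_{\lambda\to\infty}g(\lambda)>0$. The gaps between successive values of $(k-1/2)^{1/2}$ tend to zero, so the same limit superior is obtained along odd $k$.
\end{proof}

\begin{theorem}[A skewed competitor]\label{thm:skew}
Let $k$ be as in Lemma~\ref{lem:degree}, and suppose $q$ is nonresonant up to order $K=2k$. For all large $p$, there is a law $P$ on a sphere, with a positive polynomial density that is not even, such that
\[
M_q(P)\leqslant\tS-cp^{-2k}.
\]
\end{theorem}

\begin{proof}
Let $Y(\bu)=\operatorname{Re}(u_1+iu_2)^k$, a harmonic of degree $k$ with $|Y|\leqslant1$. Decompose $Y^2=\E Y^2+\sum_jY_j$ into harmonics, where $j=2,4,\ldots,2k$. The moments of $U_1^2+U_2^2$ give $\E Y^2\geqslant cp^{-k}$ and $\|Y^2\|_2\leqslant Cp^{-k}$. By \eqref{eq:hyper}, $\|Y_j\|_\infty\leqslant Cp^{j/2-k}$.

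Abbreviate $m_j=m_j(1)$ from \eqref{eq:multiplier}. Nonresonance gives $|m_j|\geqslant c$ for $j\geqslant4$. For $j=2$, write $h_2(y)=b(y^2-1)$, where $b\to2^{-1/2}$. Differentiation verifies that $B_2(t)=-bt(1-t^2/p)\psi(t)$, so $|m_2|=b(s_2^2-s_1^2)/p\geqslant c/p$. Define
\[
A=\frac{(B_k^2/\psi)'(s_2)}{2s_2\psi(s_2)}-\frac{(B_k^2/\psi)'(s_1)}{2s_1\psi(s_1)},
\qquad w_j=-\frac{A\,Y_j}{m_j}.
\]
Then $A\to\{\Gamma_k(z_2)-\Gamma_k(z_1)\}/k!<0$, and $\|w_j\|_\infty\leqslant C$ for all $j$.

Let $\varepsilon=\eta p^{-k/2}$, with $\eta>0$ a small constant. Let $\X=\sqrt p\,\Th$, where $\Th$ has density
\[
1+\varepsilon d_k^{1/2}Y+\varepsilon^2\sum_jd_j^{1/2}w_j=1+O(\eta)
\]
with respect to $\zeta_p$. This density integrates to one, is positive for small $\eta$, and is not even. By the reproducing property,
\[
F_{\bu}(t)=\Psi(t)+\varepsilon Y(\bu)B_k(t)+\varepsilon^2\sum_jw_j(\bu)B_j(t).
\]

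Regard $\varepsilon$ in the last display as a free parameter. For $s\in\{\pm s_1,\pm s_2\}$, the implicit function theorem gives a solution $t_s(\varepsilon)$ of $F_{\bu}(t)=\Psi(s)$ with $t_s(0)=s$. It is defined on a fixed neighborhood of zero, and its first four derivatives are bounded uniformly in $\bu$ and $p$. For the chosen $\varepsilon$ it is the quantile $Q_{\Psi(s)}(\bu)$, because the density is positive. Its first two Taylor coefficients $a_1,a_2$ satisfy
\[
\psi a_1+YB_k=0,\qquad \psi a_2+\tfrac12\psi'a_1^2+YB_k'a_1+\sum_jw_jB_j=0,
\]
with all functions of $t$ evaluated at $s$. Thus
\[
a_2=Y^2\,\frac{(B_k^2/\psi)'}{2\psi}-\sum_jw_j\frac{B_j}{\psi}.
\]
Since $B_k$ is even and each $B_j$ is odd, $t_{-s}(\varepsilon)=-t_s(-\varepsilon)$. The half-range $\{t_s(\varepsilon)-t_{-s}(\varepsilon)\}/2$ is therefore $s+a_2\varepsilon^2+O(\varepsilon^4)$. Dividing the two half-ranges gives, uniformly in $\bu$,
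\[
\frac{\tau_q(\bu)}{\tS}=1+\varepsilon^2\Bigl\{AY(\bu)^2+\sum_jm_jw_j(\bu)\Bigr\}+O(\varepsilon^4)
=1+\varepsilon^2A\,\E Y^2+O(\varepsilon^4).
\]
The right side is at most $1-(c\eta^2-C\eta^4)p^{-2k}$, and a small fixed $\eta$ proves the claim.
\end{proof}

\begin{corollary}[The lightest-tailed laws are asymmetric]\label{cor:break}
Let $k$ be as in Lemma~\ref{lem:degree}, and suppose $q$ is nonresonant up to order $8k$. Then $\tall\leqslant\tsym-cp^{-2k}$ for all large $p$. In particular, for all but countably many $q$, we have $\tall<\tsym$ for all large $p$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:symmetric} with $K=8k$ gives $\tsym=\tS-o(p^{-2k})$. Compare this with Theorem~\ref{thm:skew}.
\end{proof}

The three theorems and Corollary~\ref{cor:break} remain true if the infima are restricted to laws with a Lebesgue density. Indeed, adding independent noise, uniform on a ball of radius $r$, moves every projected quantile by at most $r$. The sphere and the skewed competitor can thus be smoothed with an arbitrarily small change in $M_q$.

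\section{Application to the tail level $q=0.025$}\label{sec:application}

\citet{banerjee2026} use $q=0.025$, for which $z_1^2\approx0.454936$ and $z_2^2\approx3.841459$. By Theorem~\ref{thm:general},
\[
\tau_q^N\approx2.906,\qquad \lim_{p\to\infty}p\,(\tau_q^N-\tall)\approx2.460 .
\]
For comparison, each coordinate of the uniform law on a cube has tail ratio $1.9$. Such a value can be seen in particular directions, but in high dimensions no law can show it in all of them.

The hypotheses of Corollary~\ref{cor:break} involve finitely many polynomial values and can be checked directly. Since $\Gamma_5(z_2)\approx-31.81$ and $\Gamma_5(z_1)\approx-4.97$, we may take $k=5$. It remains to verify nonresonance up to order $40$. The polynomials $\pi_n(z)=H_{2n+1}(z)/\{zH_{2n+1}'(0)\}$ satisfy $\pi_0=1$ and
\[
(n+\tfrac32)\pi_{n+1}=(2n+\tfrac32-\tfrac12z^2)\pi_n-n\pi_{n-1}.
\]
Condition \eqref{eq:nonres} at order $2n+2$ says that $\pi_n(z_1)\ne\pi_n(z_2)$. Table~\ref{tab:nonres} lists these differences for $n\leqslant19$, and none vanishes. At the level used in practice, therefore, a skewed law has a smaller maximal tail ratio than every centrally symmetric law in $\mathcal P_p$ once $p$ is large.

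\begin{table}[ht]
\centering\small
\caption{The differences $\pi_n(z_1)-\pi_n(z_2)$ for $q=0.025$, accurate to within $0.001$.}\label{tab:nonres}
\begin{tabular}{lrrrrrrrrrr}
\toprule
$n$&1&2&3&4&5&6&7&8&9&10\\
Difference&1.129&1.288&1.016&0.621&0.263&0.006&$-0.138$&$-0.185$&$-0.166$&$-0.108$\\
\midrule
$n$&11&12&13&14&15&16&17&18&19&\\
Difference&$-0.040$&0.021&0.061&0.075&0.062&0.024&$-0.032$&$-0.100$&$-0.173$&\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have determined the smallest possible maximal directional tail ratio through the term of order $1/p$, assuming only that the law vanishes on hyperplanes. To this order the sphere is extremal, as it is for kurtosis. At finer scales the two indices differ: for nonresonant levels, the sphere remains extremal to all polynomial orders among symmetric laws, but it is beaten by a skewed law. The gain we construct is far too small to detect in data. It shows that symmetry restricts the attainable tail ratios, even though the ratio is designed to be insensitive to skewness.

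Several questions remain open. First, we do not know the exact order of $\tS-\tall$; at $q=0.025$ our bounds place it between $cp^{-10}$ and $Cp^{-4/3}\log p$. Second, we have not shown that $\tsym$ equals $\tS$ exactly, and the results beyond Theorem~\ref{thm:general} and Corollary~\ref{cor:levels} require nonresonance. Finally, the tail level is fixed throughout, and it would be useful to know how far the correction in \eqref{eq:main} remains valid when $q$ decreases with $p$.

\end{document}
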